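\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}

\title{Random Assignment Without Objections:\\ A Short Proof of the
Hylland-Zeckhauser Equivalences for Bi-Valued Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Assignment Without Objections}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Hylland-Zeckhauser (HZ) rule assigns $n$ items to $n$ agents through a
market for probability shares. Aziz and Brown (2020) showed that under 1-0
utilities it gives the agents the same utilities as seven other rules, which
are based on bottleneck sets, leximin, Nash welfare, or unconstrained markets.
They extended the result to bi-valued utilities, with the other rules applied
to the underlying 1-0 utilities. We give a short and elementary proof of both
statements. Each rule is checked directly against one local condition, and
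adding two inequalities shows that the condition determines the utilities.
The proof needs no convex duality, no normalization of prices, and no
previously known equivalence between rules.
\end{abstract}

\section{Introduction}

Markets and welfare maximization are two classical routes to a fair
allocation. The first gives every agent the same budget and looks for prices
that clear the market, which leads to Competitive Equilibrium with Equal
Incomes (CEEI)~\citep{Vari74}. The second optimizes an objective such as Nash
welfare or the leximin order. In random assignment, each agent must receive
probability shares that add up to one. The market rule for this setting is due
to \citet{HyZe79} and is called the HZ rule. In general, it disagrees with both
welfare objectives.

The disagreement vanishes when all utilities are 1 or 0. \citet{BoMo04} used
the Gallai-Edmonds decomposition to study the egalitarian rule on this domain,
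and showed that its outcome is Lorenz dominant and is supported by competitive
prices. The Extended Probabilistic Serial (EPS) algorithm of \citet{KaSe06}
computes that outcome. \citet{VaYa20} gave a strongly polynomial algorithm for
HZ under bi-valued utilities, where each agent uses two values of her own.

In this paper, we revisit the main result of \citet[Theorems 1 and 2]{AzBr20},
which identifies HZ with seven other rules. Their proof builds on the results
of \citet{BoMo04} and \citet{KaSe06}, and on the equivalence of unconstrained
leximin, maximum Nash welfare, and CEEI under 1-0 utilities~\citep{AzYe14}. To
these it adds a comparison of HZ prices with CEEI prices and an induction over
bottleneck sets. The closest later work we know is by
\citet[Appendix B.2]{GTV20}. They prove one of the equivalences, between HZ and
Nash welfare under unit demand, from the KKT conditions of a convex program.

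\paragraph{Contributions}
We prove all the equivalences, for 1-0 utilities and then for bi-valued
utilities via their binary reduction, from a single condition:
\begin{quote}
\emph{If an agent has utility below one, then every holder of an item she likes
also likes that item, and has no more utility than she does.}
\end{quote}
For each rule, the condition follows from the definition in one paragraph. The
only outside result in the proof is Hall's theorem, which serves only to show
that the steps defining EPS can be carried out.

The condition has precedents. Under unit demand, it is the dichotomous case of
\emph{ordinal fairness}, which \citet{HHKKU14} and \citet{HeYi15} used to
characterize the probabilistic serial rule and EPS respectively. Without the
threshold of one, it is essentially the local balance condition of
\citet{Haje90}. Its links with EPS and with welfare maximization are thus
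familiar, although we prove them here. Adding two optimality inequalities is a
standard way to obtain uniqueness (see, e.g., \citealp{Rose65}). Our
simplification comes from two observations. First, the condition can be read
off an arbitrary HZ or CEEI solution by letting one agent imitate another's
purchase. Second, weighting agents by their shortfall from one gives a single
inequality that covers assignments with and without unit demand, as well as
the passage between them.

\section{Preliminaries}

We use the model of \citet{AzBr20}. There are agents $N=\{1,\ldots,n\}$ and
items $O=\{o_1,\ldots,o_n\}$, and agent $i$ has utility $u_{ij}$ for $o_j$. A
\emph{bundle} is a vector $z\in\mathbb{R}^n_{\geq0}$. Its \emph{size} is
$\sum_j z_j$, it is \emph{balanced} if its size is one, and its utility to $i$
is $u_i(z)=\sum_j u_{ij}z_j$. An \emph{assignment} $x$ gives each agent $i$ a
bundle $x_i$ so that $\sum_i x_{ij}=1$ for all $j$. It is balanced if all its
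bundles are. We write $\mathcal{F}$ and $\mathcal{F}_b$ for the sets of
assignments and balanced assignments, and shorten $u_i(x_i)$ to $u_i(x)$. Agent
$i$ \emph{holds} $o_j$ if $x_{ij}>0$.

Utilities are \emph{bi-valued} if each agent $i$ has utility $\alpha_i$ on a
non-empty set $D_i$ of items, which she \emph{likes}, and utility $\beta_i$ on
the rest, where $\alpha_i>\beta_i\geq0$. (A completely indifferent agent likes
every item.) They are \emph{1-0} if $\alpha_i=1$ and $\beta_i=0$ for all $i$.
The \emph{binary-reduced} utilities are the 1-0 utilities with the same sets
$D_i$. We allow items that nobody likes, since the reduction can produce items
of no value to anyone.

\paragraph{Balancing operation}
Every agent whose bundle has size above one cuts it down to size one,
surrendering her least preferred shares first. The surrendered shares are used,
in any way, to fill the other bundles up to size one.

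\section{Solution Concepts}

Given prices $p\in\mathbb{R}^n_{\geq0}$, a bundle $z$ costs $\sum_j p_jz_j$ and
is \emph{affordable} if it costs at most one. Fix a set of \emph{admissible}
bundles. An assignment $x$ of admissible bundles is an equilibrium if there are
prices at which, for every agent $i$,
\begin{description}
\item[(E1)] $x_i$ is affordable, and no affordable admissible bundle gives $i$
more utility;
\item[(E2)] no admissible bundle cheaper than $x_i$ gives $i$ at least as much
utility.
\end{description}
An equilibrium is an \emph{HZ solution} when the admissible bundles are the
balanced ones, and a \emph{CEEI solution} when all bundles are
admissible.\footnote{This is the linear Fisher market, with which
\citet{AzBr20} identify CEEI. Demand is not capped at one unit per item.
Such caps lead to a different solution concept~\citep{Orte20}.}

A \emph{Maximum Nash Welfare (MNW)} solution maximizes $\prod_i u_i(x)$. A
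\emph{leximin} solution lexicographically maximizes the vector of utilities
sorted in increasing order. Either optimum may be taken over $\mathcal{F}$ or
over $\mathcal{F}_b$. In the present one-sided setting, the \emph{egalitarian
rule} of \citet{BoMo04} is leximin over $\mathcal{F}_b$ for 1-0 utilities.
Rules are \emph{equivalent} if all their outcomes have the same utility vector.

\begin{example}
Take 1-0 utilities with $D_1=D_2=\{o_1\}$ and $D_3=\{o_2,o_3\}$. At prices
$(2,\frac12,\frac12)$, CEEI splits $o_1$ equally between agents 1 and 2 and
gives both other items to agent 3. If agent 3 surrenders $o_2$, balancing yields
\[
\begin{pmatrix} 1/2&~1/2&~0\\ 1/2&~1/2&~0\\ 0&~0&~1\end{pmatrix}.
\]
This is an HZ solution at prices $(2,0,0)$ and also at prices
$(\frac32,\frac12,\frac12)$. So HZ prices need not be CEEI prices, and agents
may pay for items they do not like. Our proof applies to all equilibrium prices
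as they stand.
\end{example}

\section{Bi-valued Utilities: One Condition for HZ and the other Rules}

Until Theorem~\ref{th:bivalued}, utilities are 1-0. One rule remains to be
described.

\paragraph{The EPS rule}
Start with $N'=N$ and $O'=O$, and write $D'(C)=O'\cap\bigcup_{i\in C}D_i$. In
round $t=1,2,\ldots$, do the following.
\begin{enumerate}
\item If all agents in $N'$ can simultaneously receive one unit of liked items
from $O'$, give them such units. Fill the other bundles up to size one with the
leftover shares, and stop.
\item Otherwise, let $v_t$ be the minimum of $|D'(C)|/|C|$ over non-empty
$C\subseteq N'$. Let the \emph{bottleneck set} $X_t$ be a largest minimizer,
and let $O_t=D'(X_t)$. Give each agent in $X_t$ exactly $v_t$ units of liked
items from $O_t$. Remove $X_t$ from $N'$ and $O_t$ from $O'$.
\end{enumerate}
The rule is well defined by the fractional form of Hall's
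theorem~\citep{Gale57}: all agents in a set $X$ can simultaneously receive $v$
units of liked items from $O'$ if and only if $|D'(C)|\geq v|C|$ for every
$C\subseteq X$. This shows both that $v_t<1$ and that the second step is
feasible.

\medskip
Next, we state the condition on which the proof rests. It applies whether or
not the assignment is balanced.

\begin{definition}
Agent $i$ \emph{objects} to an assignment $x$ if some item $o_j\in D_i$ is held
by an agent $k$ such that $o_j\notin D_k$ or $u_k(x)>u_i(x)$. The assignment is
\emph{settled} if no agent with utility below one objects to it.
\end{definition}

The \emph{deficit} of agent $i$ is $d_i(x)=\max\{0,1-u_i(x)\}$. All settled
assignments turn out to have the same deficits.

\begin{lemma}\label{lem:unique}
Under 1-0 utilities, let $x$ be a settled assignment and $y$ any assignment.
\begin{enumerate}
\item[(a)] If $y$ is settled, then $d(y)=d(x)$.
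\item[(b)] If $d_i(y)\leq d_i(x)$ for all $i$, then $y$ is settled.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $d_i(x)u_{ij}$ the \emph{claim} of $i$ on $o_j$ at $x$. It is positive
exactly when $i$ likes $o_j$ and has utility below one. In that case, $k$ has
at least as large a claim exactly when $k$ likes $o_j$ and $u_k(x)\leq u_i(x)$.
So an assignment is settled if and only if each item is held only by agents
with the largest claim on it. Hence
\begin{equation}\label{eq:main}
\sum_i d_i(x)u_i(y)=\sum_j\sum_i y_{ij}\,d_i(x)u_{ij}
\leq\sum_j\max_i d_i(x)u_{ij}=\sum_i d_i(x)u_i(x).
\end{equation}

(a) Adding \eqref{eq:main} to the same inequality with $x$ and $y$ exchanged
gives
\[
\sum_i\bigl(d_i(x)-d_i(y)\bigr)\bigl(u_i(x)-u_i(y)\bigr)\geq0.
\]
A strictly larger deficit means a strictly smaller utility, so every term with
$d_i(x)\neq d_i(y)$ is negative. The other terms are zero. Thus $d(y)=d(x)$.

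(b) We have $u_i(y)\geq u_i(x)$ whenever $d_i(x)>0$. By \eqref{eq:main}, all of
these inequalities are equalities, and so is \eqref{eq:main}. The first fact
gives $d(y)=d(x)$, since zero deficits stay zero. The claims at $x$ and at $y$
therefore agree, and the second fact says that $y$ gives each item only to
agents with the largest claim. \qed
\end{proof}

The next lemma supplies equilibria. As in \citet{VaYa20} and \citet{AzBr20},
the positive prices are reciprocals of utilities.

\begin{lemma}\label{lem:prices}
Under 1-0 utilities, (a) a balanced settled assignment is an HZ solution, and
(b) an assignment to which nobody objects is a CEEI solution.
\end{lemma}
\begin{proof}
Call the assignment $x$. Let $S=\{i:u_i(x)<1\}$ in case (a) and $S=N$ in case
(b). If $i\in S$ likes $o_j$ and $k$ holds it, then $k$ likes $o_j$ and
$0<u_k(x)\leq u_i(x)$, so $k\in S$. In particular, utilities in $S$ are
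positive. Set
\[
p_j=\max\{1/u_i(x): i\in S,\ o_j\in D_i\},\qquad\text{where }\max\emptyset=0.
\]
By the same observation, if $k$ holds $o_j$ and $p_j>0$, then $k\in S$, $k$
likes $o_j$, and $p_j=1/u_k(x)$. Hence an agent $k\in S$ pays at most one,
while any bundle $z$ costs at least $u_k(z)/u_k(x)$. This gives (E1) and (E2)
for $k$. An agent outside $S$ pays nothing and has utility one, the most that a
balanced bundle can give. \qed
\end{proof}

We can now prove the first theorem of \citet{AzBr20}.

\begin{theorem}\label{th:binary}
Under 1-0 utilities, with every agent liking some item, the rules below all
have outcomes and are equivalent. Moreover, each of their outcomes is an HZ
solution.
\begin{enumerate}
\item HZ
\item EPS
\item The egalitarian rule
\item Leximin over $\mathcal{F}_b$
\item MNW over $\mathcal{F}_b$
\item Leximin over $\mathcal{F}$, followed by balancing
\item MNW over $\mathcal{F}$, followed by balancing
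\item CEEI, followed by balancing.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that every outcome of every rule is settled.
\begin{itemize}
\item[] \emph{HZ and CEEI.}
Let $x$ be an equilibrium of either kind, with prices $p$. Suppose that
$u_i(x)<1$, that $i$ likes $o_j$, and that $k$ holds $o_j$. Agent $i$ prefers a
full unit of $o_j$ to $x_i$, so $p_j>1$ by (E1).

If $k$ did not like $o_j$, she could save money without losing utility,
contrary to (E2). Under CEEI, she would drop her share of $o_j$. Under HZ, she
would exchange it for an item of price at most one, which exists because $x_k$
is balanced and affordable. So $k$ likes $o_j$. By (E2) again, no item that $k$
likes is cheaper than $o_j$.

Now take $x_k$ and replace all its shares of items in $D_k$ by equal amounts of
$o_j$. The size is unchanged and the cost does not rise, so the new bundle is
admissible and affordable. It contains $u_k(x)$ units of $o_j$, which $i$
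likes. By (E1), $u_i(x)\geq u_k(x)$. Thus $x$ is settled.

\medskip
\item[] \emph{Leximin and MNW.}
Let $x$ be optimal for either objective, over $\mathcal{F}$ or $\mathcal{F}_b$.
This includes the egalitarian rule. All utilities at $x$ are positive, as they
are at the uniform assignment. Suppose that $i$ objects to $k$ holding $o_j$,
and move a small amount $\varepsilon>0$ of $o_j$ from $k$ to $i$. Over
$\mathcal{F}_b$, suppose also that $u_i(x)<1$. Then $i$ holds an item she does
not like, and we restore balance by moving $\varepsilon$ of it to $k$.

Agent $i$ gains $\varepsilon$. Either $k$ loses nothing, or $u_k(x)>u_i(x)$ and
$k$ loses at most $\varepsilon$, in which case we take
$\varepsilon<u_k(x)-u_i(x)$. Both the product and the minimum of the two
utilities strictly increase, and nobody else is affected. This contradicts
optimality. So $x$ is settled, and over $\mathcal{F}$ nobody objects at all.

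\medskip
\item[] \emph{Balancing.}
An agent with utility $a$ keeps utility at least $\min\{a,1\}$, so no deficit
increases. By Lemma~\ref{lem:unique}(b), a settled assignment stays settled.

\medskip
\item[] \emph{EPS.}
Since $|O_t|=v_t|X_t|$, the items in $O_t$ go entirely to members of $X_t$ who
like them. For consecutive bottleneck sets, $X_t\cup X_{t+1}$ was a candidate
in round $t$, so $|O_t|+|O_{t+1}|\geq v_t(|X_t|+|X_{t+1}|)$. This gives
$v_{t+1}\geq v_t$. An agent in $X_t$ likes only items in
$O_1\cup\cdots\cup O_t$. Hence her final utility is $v_t$, and every holder of
an item she likes also likes it and has utility at most $v_t$. She does not
object. Agents in no bottleneck set have utility one, so the outcome is settled.
\end{itemize}
By Lemma~\ref{lem:unique}(a), all outcomes have the same deficits. They are
balanced, so $u_i=1-d_i$ and they have the same utilities. By
Lemma~\ref{lem:prices}(a), they are HZ solutions. Finally, leximin and MNW
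solutions exist by compactness, and an MNW solution over $\mathcal{F}$ is a
CEEI solution by Lemma~\ref{lem:prices}(b). So every rule has an outcome. \qed
\end{proof}

The second theorem of \citet{AzBr20} follows because HZ is unaffected by
shifting and scaling utilities, as \citet{VaYa20} observed.

\begin{theorem}\label{th:bivalued}
Under bi-valued utilities, HZ is equivalent to each of the rules 2--8 of
Theorem~\ref{th:binary} applied to the binary-reduced utilities. Every outcome
of these rules is an HZ solution for the original utilities.
\end{theorem}
\begin{proof}
Let $u'$ be the binary reduction of $u$. Every balanced bundle $z$ satisfies
\[
u_i(z)=\beta_i+(\alpha_i-\beta_i)\,u'_i(z).
\]
So $u_i$ and $u'_i$ rank balanced bundles in the same way, and (E1) and (E2)
define the same HZ solutions for both. Apply Theorem~\ref{th:binary} to $u'$.
All outcomes are balanced and have the same utilities under $u'$, and hence
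also under $u$. \qed
\end{proof}

The argument also describes the HZ solutions without reference to prices.

\begin{corollary}
Under bi-valued utilities, an assignment is an HZ solution if and only if it is
balanced and is settled with respect to the binary-reduced utilities.
\end{corollary}
\begin{proof}
As just shown, we may assume 1-0 utilities. Necessity is the first step in the
proof of Theorem~\ref{th:binary}, and sufficiency is
Lemma~\ref{lem:prices}(a). \qed
\end{proof}

\section{Conclusions}

Under 1-0 utilities, the eight rules agree for a common reason: none of them
leaves an agent with both a deficit and an objection, and only one vector of
deficits is compatible with that. The bi-valued case follows by an affine
change of utilities. The restriction to two values is essential to our market
argument, in which an agent copies another's purchase by substituting one liked
item for others, unit for unit.

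\end{document}
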